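# How Many Dirichlet Components Does One Ranking Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The DRAM framework of Lu and Jia turns a multi-label ranking into a target law on label distributions and fits it with a mixture of $K$ Dirichlet distributions. We determine how far more components can improve this fit, for the constant scoring function, any feasible margin, and a growing number $m$ of ranked labels. If $K\to\infty$ and $\log K=o(m)$, the least Kullback–Leibler error is
$$\frac m2\log\frac{16m}{\pi e^2\log K}+o(m).$$
In the same range, mixtures of arbitrary product densities fitted to the unnormalized description vector obey this formula with $4/(\pi e)$ in place of $16/(\pi e^2)$. In total variation, the best Dirichlet mixture has error tending to one if $K\le(m/\log^3m)^m$, and to zero if $K\ge(m\log^3m)^m$. Thus a single ranking requires $(m!)^{1+o(1)}$ components. By contrast, one Dirichlet distribution on the normalized gaps between ranked degrees has Kullback–Leibler error at most $\log m$. These results concern the fitted law rather than its mean.

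## 1 Introduction

A label distribution records how strongly each label describes an instance [2]. Such annotations are expensive, and recovering them from logical labels [3] requires additional assumptions. Lu and Jia [1] proposed asking the expert to rank the relevant labels instead. They showed that a ranking confines the description degrees to a range with small expected approximation error.

Their learning framework, DRAM, samples description vectors from this range and normalizes them. It then minimizes the cross-entropy of a conditional Dirichlet mixture. In their experiments mixtures outperform a single component, while too many components can hurt, which they attribute to overfitting. This leaves an approximation question open: with unlimited samples and perfect optimization, how well can $K$ components fit even one ranking?

We first find the optimal error, including its constant, when $K$ grows subexponentially in $m$. In this range, squaring $K$ saves only $\frac12\log2+o(1)$ nats per label. For the unnormalized target, we prove the same rate for all mixtures of product densities and find their optimal constant too. The closest general lower bound we know [4] becomes vacuous for this target at $K$ of order $\sqrt m$.

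We then locate the number of components at which the approximation becomes accurate in total variation. For Dirichlet mixtures it is $m^{(1+o(1))m}$. Two examples show that this cost comes from the choice of components: $20^m$ boxes suffice, and a change to gap coordinates reduces the Kullback–Leibler error of one component to at most $\log m$.

## 2 Theoretical analysis

### 2.1 Preliminary

Number the $m$ relevant labels in increasing order of degree. Irrelevant labels have degree zero and are omitted. For a margin $0\le\delta<1/m$, the range of the ranking in [1] is
$$\mathcal S=\{u\in\mathbb R^m:\ u_1\ge\delta,\ \ u_i-u_{i-1}\ge\delta\ (2\le i\le m),\ \ u_m\le1\}.$$
DRAM takes $\delta=m/(m+1)^2$. Let $p$ be the density of $u/\sum_i u_i$ for $u$ uniform on $\mathcal S$. Densities on the simplex refer to its first $m-1$ coordinates.

The density $p$ is the target sampled by Algorithm 1 of [1] under the constant scoring function used in its experiments. (Eq. (7) of [1] omits the radial Jacobian. We follow the algorithm.)

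**Definition 1.** Define
$$\mathcal D_K=\inf_q\mathrm{KL}(p\|q),\qquad \mathcal V_K=\inf_q\mathrm{TV}(p,q),$$
where $q$ ranges over mixtures of at most $K$ Dirichlet distributions. Let $\mathcal P_K$ be the infimum of $\mathrm{KL}(\mathrm{Unif}(\mathcal S)\|q)$ over mixtures of at most $K$ product densities on $\mathbb R^m$.

On each instance, DRAM's cross-entropy exceeds the target's entropy by at least $\mathcal D_K$, whatever model maps features to mixture parameters.

Logarithms are natural and all limits are as $m\to\infty$. Both $K$ and $\delta$ may depend on $m$, and every result is uniform over $\delta\in[0,1/m)$.

### 2.2 Theoretical results

We begin with the optimal value of the training criterion. All proofs are in the appendix.

**Theorem 1.** *If $K\to\infty$ and $\log K=o(m)$, then*
$$\mathcal D_K=\frac m2\log\frac{16m}{\pi e^2\log K}+o(m).\tag{1}$$
*For fixed $K$, $\mathcal D_K=\frac m2\log m+O(m)$.*

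Ranked degrees fluctuate together, like a Brownian bridge, whereas a Dirichlet component normalizes independent Gamma variables. The mixture index must therefore describe the common fluctuation, and it has only $\log K$ nats with which to do so. The next theorem allows arbitrary independent variables.

**Theorem 2.** *If $K\to\infty$ and $\log K=o(m)$, then*
$$\mathcal P_K=\frac m2\log\frac{4m}{\pi e\log K}+o(m).\tag{2}$$

The difference between (1) and (2) is $\frac12\log(4/e)\approx0.19$ nats per label. It arises because the Dirichlet family ties the variance of each coordinate to its mean.

**Theorem 3.** *(i) If $K\le(m/\log^3m)^m$, then $\mathcal V_K\to1$. (ii) If $K\ge(m\log^3m)^m$, then $\mathcal V_K\to0$.*

This theorem has a different cause. A typical sample nearly violates several constraints of the ranking. A wide component cannot approach these constraints without crossing one, and a narrow component covers very little of the target.

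A scoring function of bounded ratio removes neither obstruction.

**Corollary 1.** *Formula (1), in its stated range, and Theorem 3(i) remain true when $p$ is replaced by the density proportional to $\phi p$, provided $\phi>0$ and $\sup\phi/\inf\phi$ is bounded independently of $m$.*

## 3 Constructions

**Quantized centres.** To attain (1), partition $\mathcal S$ into $K$ cells using a squared error that weights the $i$-th label by $1/i$. Use a common multiple of each cell's mean as a Dirichlet parameter. To attain (2), use unweighted squared error and spherical Gaussian components.

**Sampled centres.** To attain Theorem 3(ii), draw the component means independently from $p$. Give every component a concentration of order $m^5\log^5m/(1-m\delta)^2$.

**Other components.** The next proposition gives two ways to avoid the Dirichlet bounds.

**Proposition 1.**

*(i) Some mixture of at most $20^m$ uniform distributions on axis-parallel boxes is within total variation $o(1)$ of $\mathrm{Unif}(\mathcal S)$. After normalization it is within $o(1)$ of $p$.*

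*(ii) Let $v\sim\mathrm{Dir}(1,\dots,1)$, and let $q$ be the law of the normalization of $\big(i\delta+(1-m\delta)\sum_{j\le i}v_j\big)_{i\le m}$. Then $\mathrm{KL}(p\|q)\le\log m$, and $q=p$ if $\delta=0$.*

## 4 Related work

Lu and Jia [1] analyse the error of a ranking as an annotation, and later propose ternary labels [20]. The analysis in [1] does not address approximation by the Dirichlet mixture. We know of no earlier bounds for $\mathcal D_K$ or $\mathcal V_K$.

For mixtures of products, Ahmed et al. [4, Theorem 1] bound the error from below by the target's total correlation minus $(m-1)\log K$. Here the total correlation is $\frac m2\log m+O(m)$, so this bound gives nothing once $K\ge C\sqrt m$. Jaakkola and Jordan [5] showed that mixing gains at most $\log K$ in the opposite direction of the divergence.

Theorem 2 is also related to Wyner's common information [6]. Sula and Gastpar [7] solve a relaxed version for two Gaussian vectors. Liu et al. [8] use Brascamp–Lieb methods to compute the common information of many Gaussian variables. Our target is non-Gaussian, its dimension grows, and the mixture index carries too little information to remove its dependence.

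Several of our tools are classical. The distortion constant $2/\pi^2$ for Brownian motion is due to Berger [9], and Luschgy and Pagès [10] give sharp quantization rates for Gaussian processes. Lemmas 3 and 4 adapt these rates to order statistics, using Gaussian codebooks for non-Gaussian sources [11] and a tilted-information converse [12]. Varshney and Goyal [13] also study the coding of order statistics. Theorem 3(ii) uses Wyner's soft-covering idea, and Proposition 1(i) uses a dyadic decomposition in the spirit of Li and El Gamal [14].

## 5 Limitations and conclusion

**Limitations.** The results are asymptotic, while the datasets in [1] have at most nine labels. A poorly fitted mixture can still have an accurate mean, so the bounds do not contradict those experiments. The lower bound in Theorem 2 is for the unnormalized vector. We do not determine $\mathcal D_K$ when $\log K$ is of order $m$ or larger.

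**Conclusion.** With subexponentially many components, the gain in DRAM's fit is only doubly logarithmic in $K$ per label. Accuracy in total variation takes $(m!)^{1+o(1)}$ components. When the whole predictive law matters, modelling the gaps between ranked degrees gains far more than any subexponential enlargement of the mixture.

## A Appendix

We write $R=\log K$, and "whp" for "with probability tending to one". The symbol $o_1(m)$ denotes a random variable whose expected absolute value is $o(m)$. The constant $C$ may change between occurrences.

### A.1 The target and the components

Put $N=m+1$. Let $\xi_1,\dots,\xi_N$ be independent standard exponentials with partial sums $G_i$. Then $U_i=G_i/G_N$, for $i\le m$, are uniform order statistics, independent of $G_N$. Their spacings are $g_i=\xi_i/G_N$, and $g=\min_{i\le N}g_i$ satisfies $\Pr(g\le u)\le N^2u$.

Put $t_i=i/N$ and $X=U-t$. Gamma moment bounds give, for each fixed $k$,
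$$\|U_i/t_i-1\|_k+\|\log(U_i/t_i)\|_k\le C_k/\sqrt i.\tag{3}$$

Let $a=1-m\delta$ and $\varepsilon=a/(1+\delta)$, so that $1\le(a/\varepsilon)^m\le e$. The vector $(i\delta+aU_i)_i$ is uniform on $\mathcal S$ and equals $(1+\delta)z$, where
$$z=t+\varepsilon X=(1-\varepsilon)t+\varepsilon U.$$
Thus $d=z/s$ has density $p$, where $s=\sum_i z_i\le m$.

With $d_0=0$, define the slacks $\tau_i(d)=d_i-d_{i-1}-\delta d_m$. Put $\tau=\min_i\tau_i$ and $\Delta=\min_i(d_i-d_{i-1})$. Direct substitution gives
$$\tau_i(d)=\varepsilon(g_i+\delta g_N)/s.\tag{4}$$

**Lemma 1.** *The density $p$ vanishes where $\tau<0$. Where $\tau>0$,*
$$p(d)=(m-1)!\,(ad_m)^{-m}\big[1-(1-\tau/\Delta)^m\big],\tag{5}$$
*and the bracket lies between $\tau$ and $ma$. Hence $p\le m(m^2/\varepsilon)^{m-1}$. For $d\sim p$,*
$$\log p(d)\ge m\log\frac{m^2}{2e}-(m-1)\log\varepsilon+o_1(m),\qquad\sum_i\log d_i=m\log\frac2{em}+o_1(m).\tag{6}$$

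*Proof.* The set $\mathcal S$ has volume $a^m/m!$, and $ud\in\mathcal S$ exactly when $\delta/\Delta\le u\le1/d_m$. Integrating the Jacobian $u^{m-1}$ gives (5). Since $\Delta\le d_m/m$, we have $\tau\le\tau/\Delta\le a$, which bounds the bracket. The bound on $p$ uses $d_m\ge1/m$ and $m!\le m^{m-1}$.

For (6), note that $|\log(z_i/t_i)|\le|\log(U_i/t_i)|$ and apply (3). Also $|\log(2s/m)|\le|\log(2\sum_iU_i/m)|$, which tends to zero in $L^1$. Finally, $\tau\ge\varepsilon g/m$ and $\mathbb E\log(1/g)=O(\log m)$. Stirling's formula completes the proof. ∎

Let $\rho(x)=\log\Gamma(x)-(x-\frac12)\log x+x-\frac12\log2\pi$. This function is positive, decreasing, and at most $\min\{1/(12x),x^{-1/2}\}$. Let $f(u,v)=u\log(u/v)-u+v$. It is jointly convex and satisfies
$$\frac{(u-v)^2}{2\max(u,v)}\le f\le\frac{(u-v)^2}{2\min(u,v)},\qquad(\sqrt u-\sqrt v)^2\le f\le\frac{(u-v)^2}v.\tag{7}$$
The Dirichlet density with mean $\mu$ and concentration $A$ satisfies
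$$\log\mathrm{Dir}_{A\mu}(d)=\frac{m-1}2\log\frac A{2\pi}-A\kappa+\sum_i\Big(\tfrac12\log\mu_i-\log d_i\Big)+\rho(A)-\sum_i\rho(A\mu_i),\tag{8}$$
where $\kappa=\sum_if(\mu_i,d_i)=\mathrm{KL}(\mu\|d)$.

### A.2 Covariance spectra

For positive weights $w$, write $wX=(w_iX_i)_i$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its covariance eigenvalues.

**Lemma 2.**

*(a) If $w_i=1$, then $\lambda_k=[4N(N+1)\sin^2(\pi k/2N)]^{-1}$.*

*(b) If $w_i\le t_i^{-1/2}$, then $\lambda_k\le4/(\pi k)^2$.*

*(c) Fix an integer $L$ and let $w_i=(\lceil Lt_i\rceil/L)^{-1/2}$. If $k\to\infty$ and $k=o(m)$, then $\lambda_k\ge(c_L-o(1))/k^2$, where $c_L=\pi^{-2}\big(\sum_{l\le L}(lL)^{-1/2}\big)^2$. Moreover, $c_L\to4/\pi^2$ as $L\to\infty$.*

*Proof.* For $i\le j$, $\mathrm{Cov}(X_i,X_j)=t_i(1-t_j)/(N+1)$. The inverse covariance is therefore $N(N+1)\,\mathrm{tridiag}(-1,2,-1)$, which gives (a).

For (b), it suffices to take $w=t^{-1/2}$. The inverse covariance is then $N+1$ times the tridiagonal matrix with diagonal $2i$ and off-diagonal $-\sqrt{i(i+1)}$. This is a Laguerre Jacobi matrix, whose eigenvalues are the zeros $x_k$ of $L_m^{(1)}$. By [15, Theorem 6.31.3], $x_k>j_{1,k}^2/(4N)$, where $j_{1,k}>\pi k$ is the $k$-th positive zero of the Bessel function $J_1$.

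For (c), apply the min–max principle to
$$\frac{\sum_iw_i^2u_i^2}{N(N+1)\sum_{i=1}^N(u_i-u_{i-1})^2},\qquad u_0=u_N=0.$$
Restrict $u$ to vanish at every $\lfloor lN/L\rfloor$. The $j$-th sine vector on block $l$ has quotient at least $(1-o(1))/(\pi^2j^2lL)$. These vectors are orthogonal for both quadratic forms. When $\theta^{-1/2}=o(m)$, at least $(1-o(1))\sqrt{c_L/\theta}-L$ of them have quotient at least $\theta$. This proves (c). ∎

### A.3 Quantization

In this subsection $R\to\infty$ and $R=o(m)$. Define
$$Y_i=\frac{w_i(G_i-t_iG_N)}{\sqrt{N(N+1)}},\qquad\text{so that}\qquad Y=M(\xi-\mathbf1)$$
for a deterministic matrix $M$. We have $Y=wX\cdot G_N/\sqrt{N(N+1)}$. For the weights in Lemma 2, $Y$ therefore has the same covariance as $wX$, and $\mathbb E|Y-wX|^2=O(1/m)=o(1/R)$.

**Lemma 3.** *Let $(w,c)$ be $(1,1/\pi^2)$ or $(t^{-1/2},4/\pi^2)$. Some set $\mathcal C$ of at most $K$ points satisfies $\mathbb E\,\mathrm{dist}(wX,\mathcal C)^2\le(2c+o(1))/R$.*

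*Proof.* It suffices to quantize $Y$. Let $y_k$ be its coordinates in the covariance eigenbasis. Fix $0<\eta<1/2$, and put
$$n=\Big\lfloor\frac R{1+4\eta}\Big\rfloor,\qquad\ell_k=\frac{(1+\eta)c}{k^2},\qquad\theta=\ell_n,\qquad\beta_k=1-\frac\theta{\ell_k}.$$
For large $m$, Lemma 2 gives $\lambda_k\le\ell_k$ for $k\le n$, and $\sum_{k\ge n}\lambda_k\le(c+o(1))/n$. Consider the laws
$$\nu=\bigotimes_{k<n}\mathcal N(0,\beta_k\ell_k),\qquad\nu_y=\bigotimes_{k<n}\mathcal N(\beta_ky_k,\beta_k\theta),$$
with all other coordinates zero. Let $D(y)$ be the mean squared distance from $y$ under $\nu_y$. Then
$$\mathbb ED(Y)=\sum_{k<n}\big[(1-\beta_k)^2\lambda_k+\beta_k\theta\big]+\sum_{k\ge n}\lambda_k\le n\theta+\frac{c+o(1)}n.$$

Whittle's inequality [16] bounds each fixed central $L^r$ norm of a quadratic form in $\xi-\mathbf1$ by a constant times its Frobenius norm. Taking $r=8$, with probability $1-O(n^{-4})$ we have
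$$\sum_{k<n}\beta_k(y_k^2/\lambda_k-1)\le2\eta n,\qquad\sum_{k<n}y_k^2/\lambda_k\le2n.$$
For such $y$, the variable $\log(d\nu_y/d\nu)$ has, under $\nu_y$, mean
$$\sum_{k<n}\big[\log(n/k)+\tfrac12\beta_k(y_k^2/\ell_k-1)\big]\le(1+\eta)n.$$
Its variance is at most $\sum_{k<n}(\frac12+y_k^2/\ell_k)=O(n)$.

By Markov's inequality, the ball about $y$ of squared radius $(1+\eta)D(y)$ has $\nu_y$-mass at least $\eta/(1+\eta)$. By Chebyshev's inequality and a change of measure, its $\nu$-mass is at least $(\eta/2)e^{-(1+2\eta)n}$.

Let $\mathcal C$ consist of the origin and $K-1$ independent draws from $\nu$. It meets this ball with overall probability $1-O(n^{-4})$. Otherwise use the origin, which contributes $O(n^{-2})$ because $\mathbb E|Y|^4=O(1)$. Choose a realization no worse than the average, and let $\eta\to0$. ∎

Normalization leaves a free scale, so the converse must hold for lines as well as points.

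**Lemma 4.** *The following hold uniformly over unions $\Lambda$ of at most $K$ affine lines.*

*(i) For the weights of Lemma 2(c) and any fixed $c'<c_L$, whp $\mathrm{dist}(wX,\Lambda)^2\ge2c'/R$.*

*(ii) There is an absolute $v_0>0$ such that, for large $m$ and all $v\le v_0$, $\Pr(\mathrm{dist}(X,\Lambda)^2\le v/R)\le2v^2$.*

*Proof of (i).* Whp $|wX|\le R$. The part of $\Lambda$ within distance $R+1$ of the origin has a $1/R$-net $\mathcal C$ of size $O(KR^2)$. It suffices to treat $\mathrm{dist}(Y,\mathcal C)$.

Choose $b\to\infty$ with $b=o(m/R)$, and divide $\{1,\dots,N\}$ into consecutive blocks of lengths in $[b,2b]$. Let $\Pi$ project onto vectors that are constant on blocks. By the central limit theorem in quadratic Wasserstein distance, we can couple $\xi-\mathbf1$ with a standard Gaussian vector $\zeta$, independently across blocks, so that
$$\mathrm{Cov}\big(\Pi(\xi-\mathbf1-\zeta)\big)\preceq o(1)I.$$
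Each row of $M$ is constant on all blocks but one. Hence $\|M(I-\Pi)\|_F^2=O(Lb/m)=o(1/R)$.

Fix $\eta>0$ and project onto the eigenvectors with $\eta R<k\le R/\eta$. The projection of $Y-M\zeta$ has mean square at most
$$o(1)\sum_{k>\eta R}\lambda_k+o(1/R)=o(1/R).$$
Fix $c\in(c',c_L)$. By Lemma 2(c), a further coordinatewise contraction reduces the problem to independent $y_k\sim\mathcal N(0,c/k^2)$, for $k$ in this range.

Put $\theta=c/R^2$ and
$$Q=\sum_{\eta R<k\le R}\frac{k^2y_k^2}{2c}+\sum_{R<k\le R/\eta}\frac{y_k^2}{2\theta}.$$
Then $Q/R\to1-\eta$ in probability. For any point $x$, Gaussian integration gives
$$\mathbb E\exp\Big(Q-\frac{|y-x|^2}{2\theta}\Big)\le\prod_{\eta R<k\le R}\frac kR=\exp\Big(-R\big(1-\eta-\eta\log\tfrac1\eta\big)+o(R)\Big).$$
Indeed, a coordinate with $k\le R$ contributes exactly $k/R$, and each other coordinate contributes at most one. Sum over the image of $\mathcal C$ and apply Markov's inequality. Whp,
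$$\min_x\frac{|y-x|^2}{2\theta}\ge R\big(1-2\eta-\eta\log\tfrac1\eta\big)-o(R).$$
Taking $\eta$ small proves (i).

*Proof of (ii).* Put $n=\lceil R\rceil$ and $b=\lfloor N/(n+2)\rfloor$. The sets $I_o=\{o+b,\dots,o+nb\}$, for $0\le o<b$, are disjoint. The spacings of $U_{I_o}$ are Dirichlet with $n+1$ parameters $\alpha_j\ge b$.

Let $\gamma_\alpha$ be the Gamma density. Since $\gamma_\alpha\le\alpha^{-1/2}$ for $\alpha\ge1$, the density of these spacings satisfies
$$\frac{N^n\prod_j\gamma_{\alpha_j}(Nx_j)}{\gamma_N(N)}\le3\sqrt{N/b}\,(N/\sqrt b)^n.$$
If $|X-x|^2\le u$, at least half of the sets $I_o$ carry squared distance at most $2u/b$. An $n$-dimensional ball of radius $r$ has volume at most $(2\pi er^2/n)^{n/2}$. Averaging over $o$ gives
$$\Pr(|X-x|^2\le u)\le(Cnu)^{n/2}.$$

Now $\Pr(|X|>1/v)\le v^2$. The part of each line within radius $1/v+1$ has a $\sqrt{v/R}$-net of size at most $5\sqrt R\,v^{-3/2}$. A union bound with $u=4v/R$ bounds the probability in (ii) by $v^2+v^{-3/2}(Cv)^{n/2}$. This is at most $2v^2$ when $v\le C^{-2}$ and $n\ge14$. ∎

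### A.4 Proof of Theorem 1

**Lower bound.** Let $F$ be the main term of (1). We prove, for every sequence of $K$-component Dirichlet mixtures $q$, the stronger statement
$$\mathbb E_p\big(F-\log(p/q)\big)_+=o(m).\tag{9}$$

Given $d$, select the component with the largest density at $d$, and let $\mu$ be its mean. Put
$$V=\frac{mR\kappa}{\varepsilon^2},\qquad\psi=\frac1m\sum_i\log\mu_i-\log\frac2{em}.$$
The arithmetic–geometric mean inequality gives $\psi<1$. The $\rho$ terms in (8) have nonpositive sum, and the remaining expression is maximized at $A=(m-1)/(2\kappa)$. Together with (6), this yields
$$\log\frac{p(d)}{q(d)}\ge\frac m2\log\frac{2\pi m}{e^2R}+\frac{m-1}2(\log V-\psi)+o_1(m).$$
It remains to show that $Z=\big(\log(8/\pi^2)-\log V+\psi\big)_+$ tends to zero in $L^1$.

Let $\Lambda$ be the union of the lines $\{(u\mu^j-t)/\varepsilon:u\in\mathbb R\}$, one for each component mean $\mu^j$. The point $x=(s\mu-t)/\varepsilon$ lies in $\Lambda$, and $x-X=s(\mu-d)/\varepsilon$. By (7), $\sqrt{s\mu_i}\le\sqrt{z_i}+\sqrt{V/R}$. The first inequality of (7) then gives
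$$V\ge\frac{mR}{2s}\sum_i\frac{(x_i-X_i)^2}{(\sqrt{z_i}+\sqrt{V/R})^2}.\tag{10}$$
In particular, $V\ge\min\{1,R\,\mathrm{dist}(X,\Lambda)^2/8\}$. By Lemma 4(ii), $Z$ is uniformly integrable.

If $V>\sqrt R$, then $Z=0$ for large $m$. Otherwise work on the event $\max_i|X_i|\le m^{-1/3}$, which holds whp. There $2s/m\to1$, and for fixed $L$ the denominators in (10) are at most
$$t_i+o(1)\le(1+o(1))\lceil Lt_i\rceil/L.$$
Apply Lemma 4(i) to $w\Lambda$, with $L$ large. For each $\eta>0$, we obtain $V\ge8/\pi^2-\eta$ whp.

In the same case $\kappa\to0$, so Pinsker's inequality gives $\|\mu-2t/m\|_1\to0$. By concavity of the logarithm,
$$\frac1m\sum_i\log\mu_i\le\frac1m\sum_i\log\frac{2t_i+\eta}m+\frac{\|\mu-2t/m\|_1}\eta.$$
Letting $m\to\infty$ and then $\eta\to0$ shows $\psi\le o(1)$. Hence $Z\to0$ in probability, and (9) follows.

**Upper bound.** Suppose $J=J(U)$ takes at most $K$ values and $\hat u=\mathbb E[U\mid J]$ satisfies
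$$\mathbb E\sum_i(U_i-\hat u_i)^2/t_i\le D,\qquad D\le1,\qquad mD\to\infty.$$
Put $\hat z=(1-\varepsilon)t+\varepsilon\hat u$ and $B=m/(\varepsilon^2D)$. For each value of $J$, take independent Gamma variables with shapes $B\hat z_i$ and rate $B$. Mix these products with equal weights.

Normalization turns this into a Dirichlet mixture and cannot increase the divergence from the law of $z$. The cross-entropy before normalization is at most
$$R+\sum_i\mathbb E\Big[\tfrac12\log\frac{2\pi}B+\log z_i-\tfrac12\log\hat z_i+\rho(B\hat z_i)+Bf(\hat z_i,z_i)\Big].\tag{11}$$
Jensen's inequality gives $\mathbb E[\log z_i-\frac12\log\hat z_i]\le\frac12\log t_i$, and these terms sum to $-m/2+o(m)$. It also gives $\mathbb E\hat z_i^{-1/2}\le\mathbb EU_i^{-1/2}\le Ct_i^{-1/2}$. The $\rho$ terms therefore sum to $O(m/\sqrt B)=o(m)$.

For the last term, (3) implies $\|f(\hat z_i,z_i)\|_2\le C\varepsilon^2/m$:

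- If $\varepsilon\le\frac12$, then $z_i\ge t_i/2$, so $f\le2\varepsilon^2(\hat u_i-U_i)^2/t_i$.
- If $\varepsilon>\frac12$, convexity gives $f\le\varepsilon f(\hat u_i,U_i)\le2\varepsilon^2(\hat u_i-U_i)\log(\hat u_i/U_i)$.

Here (3) also holds for $\hat u_i$, because $\mathbb E[\log(U_i/t_i)\mid J]\le\log(\hat u_i/t_i)\le\hat u_i/t_i-1$.

By the sixth moments in (3), $\min(U_i,\hat u_i)\ge(1-\eta)t_i$ outside an event of probability $C_\eta i^{-3}$. Apply (7) off that event and Cauchy–Schwarz on it:
$$B\sum_i\mathbb Ef(\hat z_i,z_i)\le\frac m{2(1-\eta)}+\frac{C_\eta}D.$$
Since $\eta$ is arbitrary, the left side is at most $m/2+o(m)$. Subtracting the entropy $m\log\varepsilon-\log m!$ of $z$ from (11) gives
$$\mathcal D_K\le\frac m2\log\frac{2\pi Dm}{e^2}+o(m).\tag{12}$$
By Lemma 3, the nearest-point index $J$ permits $D=(8/\pi^2+o(1))/R$. This proves (1).

**Fixed $K$.** A constant $J$ permits $D=1$, so (12) gives the upper bound. Suppose that along a subsequence $\mathcal D_K=\frac m2\log m-m\omega_m$ with $\omega_m\to\infty$. Formula (1) for $K'=\lceil\exp\min(\omega_m,\sqrt m)\rceil$ then contradicts $\mathcal D_K\ge\mathcal D_{K'}$. ∎

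### A.5 Proof of Theorem 2

Coordinatewise affine maps preserve products, so we may take $U$ as the target. Its differential entropy is $h(U)=-\log m!$.

**Upper bound.** Lemma 3 gives $K$ centres with mean squared error at most $D=(2/\pi^2+o(1))/R$. Use Gaussian components of covariance $(D/m)I$ at these centres, with equal weights. The divergence is at most $\log m!+R+\frac m2\log(2\pi eD/m)$, which is (2).

**Lower bound.** Let $J$ index the component with the largest density at $U$. Then
$$-\mathbb E\log q(U)\ge-\mathbb E\log q_J(U)\ge\sum_ih(U_i\mid J).$$
It suffices to prove
$$\frac1m\sum_ih(U_i\mid J)\ge\frac12\log\Big(2\pi e\cdot\frac2{\pi^2mR}\Big)-o(1).\tag{13}$$

We use the entropic Brascamp–Lieb inequality [17]. If $u_i$ are unit vectors, $c_i\ge0$ and $\sum_ic_iu_iu_i^\top\preceq I$, then every random vector $W$ satisfies
$$\sum_ic_i\,\mathrm{KL}\big(\langle u_i,W\rangle\,\|\,\mathcal N(0,1)\big)\le\mathrm{KL}\big(W\,\|\,\mathcal N(0,I)\big).\tag{14}$$
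The usual statement has equality in the matrix condition. Adding rank-one terms gives this version.

Fix $\theta>1$, put $\omega(x)=4\sin^2\pi x$, and define
$$v_\theta=\int_0^1\min(\theta,1/\omega)\,dx,\qquad r_\theta=-\frac12\int_0^1\log\min(\theta,1/\omega)\,dx.$$
Since $\int_0^1\log\omega=0$, we have $r_\theta=\frac12\int_0^1\log_+\frac1{\theta\omega}>0$. Expanding $\omega$ near $0$ and $1$ gives $v_\theta\sim2\sqrt\theta/\pi$ and $r_\theta\sim1/(\pi\sqrt\theta)$ as $\theta\to\infty$. Thus $v_\theta r_\theta\to2/\pi^2$.

Put $b=\lfloor r_\theta m/R\rfloor$, so $b\to\infty$ and $b=o(m)$. Partition $\{1,\dots,m\}$ into residue classes modulo $b$. Fix a class $\mathcal I$, of size $n\sim R/r_\theta$, and set $W=(N/\sqrt b)X_{\mathcal I}$.

The spacings of $U_{\mathcal I}$ are Dirichlet with parameters $(\alpha_0,b,\dots,b,\alpha_n)$. As the class varies, each of $\alpha_0$ and $\alpha_n$ runs through $1,\dots,b$. The Gamma representation gives
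$$h(U_{\mathcal I})=\sum_{j=0}^nh(\mathrm{Gamma}(\alpha_j))-h(G_N)-n\,\mathbb E\log G_N.$$
Since $h(\mathrm{Gamma}(\alpha))=\frac12\log(2\pi e\alpha)+O(1/\alpha)$,
$$h(W\mid J)\ge h(W)-R\ge\frac n2\log2\pi e-R-\frac12\log\frac{b^2}{\alpha_0\alpha_n}-o(n).\tag{15}$$

Let $S$ be the circulant matrix with eigenvalues $\min(\theta,1/\omega(k/n))$, for $0\le k<n$. Its diagonal entries have a common value $v\to v_\theta$, and $-\frac12\log\det S=R+o(n)$. Put $c=v/\theta$. For the cyclic difference operator $\nabla$, comparison of eigenvalues gives
$$S^{-1}-I/\theta=\nabla^\top(I-S/\theta)\nabla.$$
The vector $\nabla W$ consists of the centred, rescaled Dirichlet spacings, with the two end spacings merged. Hence $\mathrm{Cov}(\nabla W)\preceq\mathrm{diag}(1,\dots,1,2)$, and
$$\mathbb E\,W^\top(S^{-1}-I/\theta)W\le(n+1)(1-c).\tag{16}$$

Apply (14) conditionally on $J$ to $S^{-1/2}W$, with $u_i=S^{1/2}e_i/\sqrt v$ and $c_i=c$. The matrix condition is $S/\theta\preceq I$. Average over $J$, and use (16) and then (15):
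$$c\sum_i\Big[h(W_i\mid J)-\tfrac12\log2\pi ev\Big]\ge h(W\mid J)-\tfrac12\log\det(2\pi eS)-\tfrac12\ge-\tfrac12\log\frac{b^2}{\alpha_0\alpha_n}-o(n).$$
For fixed $\theta$, $c$ is bounded away from zero. Summed over the classes, the logarithms on the right contribute $O(b)=o(m)$. Undoing the rescaling yields
$$\frac1m\sum_ih(U_i\mid J)\ge\frac12\log\frac{2\pi e\,v_\theta r_\theta}{mR}-o(1).$$
Letting $\theta\to\infty$ proves (13). ∎

### A.6 Proof of Theorem 3

**Part (i).** Consider the disjoint pairs $(i-1,i)$ with $i$ even and $m/2+1\le i<m$. Let $\mathcal T$ be the set of $d$ such that:

- all slacks are positive;
- $1/(2m)\le d_i\le3/m$ for every $i\ge m/2$;
- at least $(\log m)/8$ of the pairs have $\tau_i\le6\varepsilon\log m/m^3$.

Whp, $(1/4+o(1))\log m$ of the pairs have $g_i\le\log m/m^2$, and $\delta g_N\le\log m/m^2$. By (4) and $\max_i|X_i|\to0$, we have $p(\mathcal T)\to1$.

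Call a component *wide* if all its parameters are at most $B=m^4/(\varepsilon^2\log^3m)$, and *narrow* otherwise.

*Wide components.* Under $\mathrm{Dir}_\alpha$, condition on the pair sums and all unpaired coordinates, which include $d_m$. The ratios $x_i=d_i/(d_{i-1}+d_i)$ are independent $\mathrm{Beta}(\alpha_i,\alpha_{i-1})$ variables.

For conditioning values compatible with $\mathcal T$, the inequality $\tau_i>0$ means $x_i>x_i^*$, where $x_i^*=\frac12+O(1/m)$. A small positive slack requires $x_i\in[x_i^*,x_i^*+\ell]$, where $\ell=6\varepsilon\log m/m^2$. Let $\pi_i$ be the probability of this interval and let $v_i=\Pr(x_i<x_i^*)$. We claim
$$\pi_i\le Cv_i+2/m^2.\tag{17}$$

Put $\nu=\alpha_{i-1}+\alpha_i\le2B$, and let $\bar x$ be the Beta mean. By [18], $\Pr(|x_i-\bar x|\ge u)\le2e^{-2\nu u^2}$. This proves (17) if $|x_i^*-\bar x|>\ell+\sqrt{\log m/\nu}$.

Otherwise, on $[x_i^*-\ell,x_i^*+\ell]$ the derivative of the log-density is
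$$\frac{\nu(\bar x-x)+2x-1}{x(1-x)}=O\big(1+\nu\ell+\sqrt{\nu\log m}\big)=O(1/\ell).$$
The density varies by a bounded factor on this interval, which again proves (17).

Put $v=\sum_iv_i$. By independence and Markov's inequality, the conditional probability of $\mathcal T$ is at most
$$\min\{e^{-v},\ 8(Cv+1)/\log m\}.$$
This tends to zero uniformly in $v$. Thus wide components give $\mathcal T$ uniformly vanishing mass.

*Narrow components.* Write the component as $\mathrm{Dir}_{A\mu}$ and put $H^2=\sum_i(\sqrt{d_i}-\sqrt{\mu_i})^2$. Under this component,
$$\mathbb E[AH^2]\le A\sum_i\mathrm{Var}(d_i)/\mu_i\le m.$$
It therefore gives mass at most $1/\log m$ to $\mathcal T\setminus E$, where $E=\{d\in\mathcal T:AH^2\le m\log m\}$.

If $E$ is nonempty, then
$$\sqrt B\le\max_i\sqrt{A\mu_i}\le\sqrt{3A/m}+\sqrt{m\log m},$$
so $A\ge mB/4$ for large $m$. On $E$ we then have $H^2\le4\log m/B\le1/m$, and
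$$|d-\mu|^2\le CH^2/m\le C\varepsilon^2\log^4m/m^5.$$
The volume bound for a ball and Lemma 1 give $p(E)\le m(C\log^2m/m)^{m-1}$.

For $K\le(m/\log^3m)^m$, the union of these sets has $p$-mass $o(1)$. Removing it from $\mathcal T$ leaves a set of $p$-mass $1-o(1)$ to which every component gives mass $o(1)$, uniformly. This proves (i).

**Part (ii).** Put $A=m^5\log^5m/\varepsilon^2$. Draw $\mu^1,\dots,\mu^K$ independently from $p$, and set $q=K^{-1}\sum_j\mathrm{Dir}_{A\mu^j}$.

Since $g\ge1/(m^2\log m)$ whp, the following conditions hold with $p$-probability $1-o(1)$:
$$\tau(d)\ge\frac\varepsilon{m^3\log m},\qquad\frac i{m^3\log m}\le d_i\le\frac3m\ \ (i\le m),\qquad\sum_i\log d_i\ge-m\log3m.$$
Fix such a $d$. All estimates below are uniform in it. Let $\mathcal B$ be the set of simplex points $\mu$ with $|\mu_i-d_i|\le2\log m\sqrt{d_i/A}$ for all $i$. For $\mu\in\mathcal B$,
$$r_i:=|\mu_i/d_i-1|\le\frac2{m\sqrt i\log m},\qquad\|\mu-d\|_\infty=o(\tau(d)).$$
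We need three facts.

1. **The target is nearly constant on $\mathcal B$.** The quantities $d_m^{-m}$, $\tau$ and $\Delta$ change by factors $1+o(1)$. The function $1-(1-u)^m$ is increasing and concave on $[0,1]$ and vanishes at zero. Hence (5) gives $p(\mu)=(1+o(1))p(d)$.

2. **The kernel is nearly symmetric.** We have $|f(\mu_i,d_i)-f(d_i,\mu_i)|\le Cd_ir_i^3$ and $Ad_ir_i^2\le4\log^2m$. By (8),
$$\Big|\log\frac{\mathrm{Dir}_{A\mu}(d)}{\mathrm{Dir}_{Ad}(\mu)}\Big|\le C\log^2m\sum_ir_i+C\sum_i\frac1{Ad_i}=o(1).$$

3. **The set $\mathcal B$ has $\mathrm{Dir}_{Ad}$-mass $1-o(1)$.** Each marginal is log-concave with variance at most $d_i/A$. A log-concave variable deviates from its mean by more than $u$ standard deviations with probability at most $e^{1-u}$ [19]. Take $u=2\log m$ and use a union bound.

The independent variables $\mathrm{Dir}_{A\mu^j}(d)\,\mathbf1\{\mu^j\in\mathcal B\}$ therefore have mean $(1+o(1))p(d)$. By (8), they are at most $\varepsilon^{1-m}(Cm^3\log^{5/2}m)^m$. By (5), $p(d)\ge\varepsilon^{1-m}(m^2/C)^m$.

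The ratio of these two bounds is at most $(Cm\log^{5/2}m)^m=o(K)$. The average of the variables thus has variance $o(p(d)^2)$, and it is at most $q(d)$. Hence $\mathbb E(p(d)-q(d))_+=o(p(d))$. Integration gives $\mathbb E\,\mathrm{TV}(p,q)\to0$, which proves (ii). ∎

### A.7 Proof of Corollary 1

Let $p_\phi$ be the new target. The ratio $p_\phi/p$ is bounded above and below by positive constants. Thus (9) also holds with the expectation taken under $p_\phi$, which gives the lower bound in (1).

For mixtures attaining (1), statement (9) implies $\mathbb E_p|\log(p/q)-F|=o(m)$. This also transfers to $p_\phi$ and gives the upper bound. Finally, the separating set in Theorem 3(i) has $p_\phi$-mass $1-o(1)$. ∎

### A.8 Proof of Proposition 1

(i) For each $i<m$, record the smallest dyadic interval containing $U_i$ and $U_{i+1}$. The two points lie in its left and right halves, each of length at least $g_{i+1}/2$. Fixing all the recorded intervals defines a box inside the order simplex. These boxes partition that simplex up to a null set.

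Intersecting dyadic intervals are nested, so side $i$ of the box containing $U$ has length at least $\frac12\min(g_i,g_{i+1})$. By the law of large numbers, the probability of this box is whp at least
$$m!\prod_{i=1}^m\frac{\min(\xi_i,\xi_{i+1})}{2G_N}=\big(4e^{1+\gamma}+o(1)\big)^{-m},$$
where $\gamma$ is Euler's constant. Since $4e^{1+\gamma}<20$, the boxes of probability at least $20^{-m}$ carry mass $1-o(1)$. There are at most $20^m$ of them. Condition on their union and map it coordinatewise to $\mathcal S$.

(ii) Under $q$, the vector $(d_i/d_m)_{i<m}$ is uniform on a simplex of volume $a^{m-1}/(m-1)!$. The change of variables has Jacobian $d_m^{-m}$. Thus $q(d)=(m-1)!\,a^{1-m}d_m^{-m}$ where $\tau>0$. Lemma 1 gives $p\le mq$, and $p=q$ when $\delta=0$. ∎
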